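# A Strongly Polynomial Pivot Rule for Two-Variable Least Element Programs on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the simplex method on linear programs $\min(\sum x_i\mid S)$ with $n$ variables and $m$ monotonic constraints $x_i\ge\lambda x_j+\beta$, $\lambda>0$, whose feasible region has a least element. Suppose that the constraint graph is planar or, more generally, excludes a fixed minor. We give a pivot rule that reaches the optimum from every vertex in at most $m^2n^c$ pivots, none of which increases any variable. The constant $c$ depends only on the excluded minor. The factors $\lambda$ are arbitrary and may all be different. The rule consults the optimum, which it precomputes, and runs in strongly polynomial time.

For arbitrary graphs we give a simpler rule for discounted systems whose factors are fractions in $(0,1)$ with denominators at most $Q$. It makes $O(m^2n^3Q\log Q)$ pivots, whatever the right-hand sides. The case where both the graph and the factors are arbitrary remains open.

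## 1 Introduction

It is not known whether the simplex method has a polynomial pivot rule. It is not even known whether every vertex of a linear program is joined to the optimum by a short *improving* edge path. Kalai [8] proved that a path of length $m^{O(\log n)}$ exists. A polynomial bound is open even for paths that need not improve; see [12]. For difference constraints $x_i\ge x_j+\beta$, strongly polynomial pivot rules were given by Orlin, Plotkin, and Tardos [15].

The constraints $x_i\ge\lambda x_j+\beta$ are a natural next case. They describe the values of one-player discounted payoff games, that is, of deterministic Markov decision processes. Andersson and Vorobyov [1] minimize $\sum x_i$ over such systems by repeatedly *pulling down* a tree of tight constraints. Their algorithm resembles the simplex method: it stays feasible, improves the objective, and exchanges one tight constraint at a time. It is strongly polynomial when all factors $\lambda$ are equal. For different factors their analysis fails, and they turn to variable elimination instead.

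This leaves a question. Can one descend to the optimum quickly when the factors are different? Pulling down a tree does not achieve this: we observe in Section 4 that it may take $n^{\Omega(\log n)}$ steps, even on planar graphs.

In this paper we answer the question for planar graphs and, more generally, for all graphs that exclude a fixed minor. The descent is a true simplex path and may start at any vertex. We describe two algorithms, both built from one operation, which lowers a variable until it meets a lower bound.

First, in Section 3, we apply this operation to the variables in cyclic order. This works on every graph, but the bound depends on the discounting factors (Theorem 3.3).

Second, in Section 4, we prove the main result (Theorem 4.9). If the graph excludes a fixed minor, then $m^2n^{O(1)}$ pivots suffice for arbitrary positive factors. The algorithm contracts tight constraints in $O(\log n)$ levels, preferring those that are closest to being tight at the optimum. If the contraction can be completed, the current vertex is optimal. Otherwise it exposes a group of variables to be lowered. We show that the number of changes grows by only a constant factor from one level to the next.

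The exponent in the main result is large, and the rule uses the optimum as a guide. The theorem therefore concerns the length of simplex paths and does not give a faster way to solve these programs.

**Relation to other work.** Faster algorithms than those of [1], which do not follow edges, are given in [13, 9]. Programs with two variables per inequality and an arbitrary objective can be solved in strongly polynomial time by an interior-point method [3]. Strongly polynomial bounds are known for circuit walks [2, 14], but such walks may cross the interior of the polyhedron.

Post and Ye [16] proved that the simplex method is strongly polynomial for deterministic Markov decision processes, following Ye's result [19] for a fixed discount. These results concern the *dual* of our program, whose vertices are strategies. At a vertex of our polyhedron, some variables may have several tight lower bounds and others none. Goldfarb, Jin, and Lin [7] gave a weakly polynomial dual simplex algorithm for the related generalized circulation problem. We know of no earlier strongly polynomial bound on improving paths for the programs of Theorem 4.9, even in the planar case.

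Several of our tools are borrowed. Removing independent sets of low degree is the idea of Kirkpatrick's hierarchy [10]. Repairing a hierarchy with constantly many changes per level is familiar from Frederickson's topology trees [5]. Section 3 combines value iteration with an elimination argument in the style of Tardos [17] and Ye [19].

## 2 Preliminaries

We write $n\ge2$ for the number of variables and $m$ for the number of constraints. Vectors are compared componentwise. The polyhedron of a system $S$ is $P(S)$. A constraint is *tight* at a point if it holds there with equality.

**Definition 2.1 (Monotonic Systems)** *A system is* monotonic *if each of its constraints is either a* bound *$x_a\ge\beta$ or $x_a\le\beta$, or an* arc constraint
$$x_a\ge\lambda x_b+\beta,\qquad a\ne b,\quad\lambda>0,$$
*with* tail *$x_a$ and* head *$x_b$. The* lower bounds *of $x_a$ are the arc constraints with tail $x_a$ and the bounds $x_a\ge\beta$.*

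*The* graph *of the system is the simple undirected graph in which two variables are adjacent if they occur in a common constraint. The system is* grounded *if its polyhedron has a least element.* □

The feasible points of a monotonic system are closed under componentwise minimum. Hence the system is grounded exactly when its polyhedron is nonempty and bounded below. We always denote the least element by $v$. It is the unique minimizer of every objective with positive coefficients. In particular it is a vertex, so $m\ge n$. It can be computed in strongly polynomial time [4]; for discounted systems see [1].

A *full MD2-system* [1] consists of constraints $x_a\ge\lambda x_b+\beta$ with $0<\lambda<1$, where $a=b$ is allowed and every variable has a lower bound. Every such system is grounded [1, Corollary 2.4].

**Definition 2.2** *A* pivot *is a move from a vertex to an adjacent vertex. It is* descending *if it increases no coordinate.* □

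A descending pivot strictly improves every objective with positive coefficients. Basis exchanges at degenerate vertices are treated in Section 5. Our problem is the following.

**Descent Problem.**

**Given:** a grounded monotonic system $S$ and a vertex $z$ of $P(S)$.

**Find:** a short sequence of descending pivots from $z$ to $v$. □

### 2.1 Eliminating a Root

Adapting the terminology of [1], call a variable a *root* at $z$ if none of its lower bounds is tight at $z$.

**Proposition 2.3** *Let $x_a$ be a root at a vertex of a grounded monotonic system. At most $mn$ descending pivots lead to a vertex at which $x_a$ is not a root. Every tight constraint that does not contain $x_a$ stays tight during these pivots.*

**Proof.** Let $E$ be the set of tight constraints that do not contain $x_a$, regarded as equations. They fix some of the other variables and divide the rest into connected groups, which we call *branches*. The variables of a branch are strictly increasing affine functions of one free parameter $\xi$.

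Each branch occurs in a tight constraint together with $x_a$. Otherwise it could be moved alone in both directions, which is impossible at a vertex. Since $x_a$ is a root, every such constraint has the form $\xi\ge\mu x_a+\nu$ with $\mu>0$. For each branch select one with the smallest slope $\mu$.

Now decrease $x_a$ by $\tau$ and the parameter of each branch by $\mu\tau$. The constraints in $E$ and the selected constraints stay tight, and together they have rank $n-1$. Every other tight constraint bounds $x_a$ from above, and its slack does not decrease. So we move along an edge, and no coordinate increases. The polyhedron is bounded below, so we arrive at a vertex, where a constraint with decreasing slack has become tight. There are three cases.

1. This constraint is a lower bound of $x_a$. Then we stop.
2. It does not contain $x_a$. Then the rank of $E$ increases.
3. It joins a branch to $x_a$ and has a smaller slope than the selected constraint of that branch.

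Repeat the step while $x_a$ is a root. The set $E$ only grows. While its rank is unchanged, the branches are unchanged and no selected slope increases, so case 3 occurs fewer than $m$ times. The rank takes at most $n$ values. □

We call this sequence of pivots *eliminating* the root. Unlike a pull-down in [1], it may turn other variables into roots. The remaining question is which roots to eliminate, and in which order.

## 3 Discounting Factors with Small Denominators

In this section $S$ is a full MD2-system on an arbitrary graph. Its factors are fractions with denominators at most $Q$, and $\Lambda\le1-1/Q$ is the largest of them. The numbers $\beta$ are arbitrary reals.

**Algorithm 1:** Cyclic elimination.
**Input:** A full MD2-system and a vertex $z$.
**Output:** Its least element.

(1) **while** there is a root at $z$
(2) &emsp; **for** $a=1,\dots,n$ &emsp; ▷ One pass.
(3) &emsp;&emsp; **if** $x_a$ is a root **then** eliminate it, updating $z$
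(4) **return** $z$

Put $\varepsilon(z)=\max_a(z_a-v_a)$. If the constraint $x_a\ge\lambda x_b+\beta$ is tight at $z$, then its slack at $v$ is
$$\sigma=\lambda(z_b-v_b)-(z_a-v_a)\ \ge 0. \tag{1}$$
If there is no root, (1) gives $\varepsilon(z)\le\Lambda\varepsilon(z)$, so $z=v$.

**Proposition 3.1** *A pass multiplies $\varepsilon(z)$ by at most $\Lambda$.*

**Proof.** Just after $x_a$ is processed, it has a tight lower bound. By (1), $z_a-v_a$ is then at most $\Lambda$ times the value of $\varepsilon$ at the start of the pass. Later pivots do not increase $z_a$. □

**Proposition 3.2** *Let $\kappa=n(2Q)^n$. Every vertex $z\ne v$ has a tight constraint that is not tight at any feasible point $z'$ with $\varepsilon(z')<\varepsilon(z)/\kappa$.*

**Proof.** Let $A$ be the matrix of $n$ independent constraints tight at $z$. Multiplying each row by its denominator gives an integer row of Euclidean length below $2Q$. By Cramer's rule and Hadamard's inequality, $\|A^{-1}\|_\infty\le\kappa$. The entries of $A(v-z)$ are the slacks of these constraints at $v$, so one of them is at least $\varepsilon(z)/\kappa$. By (1), a constraint tight at $z'$ has slack at most $\varepsilon(z')$ at $v$. □

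Thus every block of $O(n\log Q/(1-\Lambda))$ passes that starts away from $v$ removes some constraint from the tight set for good. There are at most $m$ such blocks, and each pass makes at most $mn^2$ pivots. We have proved the following.

**Theorem 3.3** *Consider a full MD2-system whose factors are at most $\Lambda$ and have denominators at most $Q$. From any vertex, Algorithm 1 reaches the least element in*
$$O\!\left(\frac{m^2n^3\log Q}{1-\Lambda}\right)=O(m^2n^3Q\log Q)$$
*descending pivots.* □

## 4 Arbitrary Factors

We now allow arbitrary positive factors and restrict the graph instead. We first show that planarity does not rescue the method of [1]. That method lowers the root of a tree while every other variable of the tree keeps a tight lower bound. A change of such a bound within the tree is an *internal switch*.

**Proposition 4.1** *There are planar full MD2-systems in which pulling down one tree takes $n^{\Omega(\log n)}$ internal switches.*

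**Proof.** Gajjar and Radhakrishnan [6] construct planar acyclic digraphs with edge lengths $a_e+b_e\tau$ in which the distance from $s$ to $t$, as a function of $\tau$, has $N=n^{\Omega(\log n)}$ linear pieces. Delete the nodes that cannot reach $t$, and choose $\tau_1<\dots<\tau_N$ inside these pieces.

For each edge $e=(i,j)$ take the constraint $x_i\ge(1-\delta b_e)x_j-\delta a_e$, where $\delta>0$ is small. Add the bound $x_t\ge\tau_1-1$. When $x_t=\tau$, a path $\pi$ from $s$ to $t$ yields
$$x_s\ge\tau-\delta\sum_{e\in\pi}(a_e+b_e\tau)+O(\delta^2).$$
Start with $x_t=\tau_N$ and all other variables as small as possible. This gives a spanning tree of tight constraints with root $x_t$. While it is pulled down, its path from $s$ always yields the strongest bound on $x_s$. For small $\delta$ this path is a shortest path at each $\tau_k$, so it changes at least $N-1$ times.

Finally, the digraph is acyclic, so rescaling the variables along a topological order makes all factors smaller than 1. □

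For the rest of the section, $S$ is a grounded monotonic system and $d\ge1$ is an integer such that

> every minor of the graph of $S$ with $k$ nodes has at most $dk$ edges.

For planar graphs $d=3$ works. For graphs with no $K_h$ minor one can take $d=O(h\sqrt{\log h})$ [11, 18]. We put $D=32d$.

### 4.1 Contraction

At the current vertex $z$ we build monotonic systems $S_0=S,S_1,S_2,\dots$, called *levels*. To obtain $S_{j+1}$, we *mark* a set of pairwise nonadjacent variables of $S_j$. Each marked variable $x_a$ is removed by one of two substitutions:

- $x_a:=v_a$, which is allowed when $z_a=v_a$;
- $x_a:=\lambda x_b+\beta$, where $x_a\ge\lambda x_b+\beta$ is an arc constraint of $S_j$ that is tight at $z$. This constraint is the *attachment* of $x_a$.

The remaining variables keep their names, and all constraints keep their indices. A constraint may become a bound or lose all its variables. The graph of $S_{j+1}$ is a minor of the graph of $S_j$.

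Undoing the substitutions gives an injective, order-preserving affine map $\varphi_j$ from the space of $S_j$ to $\mathbb R^n$. Each substitution makes a valid inequality of $P(S)$ tight. Hence $\varphi_j$ maps $P(S_j)$ onto a face of $P(S)$ that contains $z$. In particular $S_j$ is grounded, $z$ is one of its vertices, and its descending pivots are descending pivots of $P(S)$.

**Definition 4.2** *The* arc *$(a,b)$ of $S_j$ is the set of all its constraints with tail $x_a$ and head $x_b$, provided this set is nonempty. Every arc $\alpha$ of $S_{j+1}$ is a disjoint union of arcs of $S_j$, called its* parts.

*Arcs of $S_0$ have* weight *1, and an arc $\alpha$ of $S_{j+1}$ has weight*
$$w(\alpha)=1+\tfrac12\sum_{\gamma\text{ part of }\alpha}w(\gamma).$$
*A variable is* light *if the arcs incident to it have total weight at most $D$.* □

A light variable is incident to at most $D$ arcs. An arc of weight at most $K$ has at most $2K$ parts, each of weight at most $2K$.

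**Definition 4.3** *Given a point $y$, order the arc constraints $x_a\ge\lambda x_b+\beta$ of $S_j$ that have a common tail $x_a$ by decreasing $\lambda y_b+\beta$. Break ties by smaller $\lambda$, and then by smaller index. This is the* order at $y$. *The* leader *of an arc is its first constraint in the order at the current vertex $z$.* □

### 4.2 Algorithm 2

The algorithm works in *rounds*. A round *visits* levels $0,1,\dots$ until it finds a marked root, and then eliminates that root. Marks are retained from one visit of a level to the next, except at *touched* variables, which are defined below.

**Algorithm 2:** Hierarchical elimination.
**Input:** A grounded monotonic system $S$, its least element $v$, and a vertex $z$.
**Output:** A sequence of descending pivots from $z$ to $v$.

(1) **loop** &emsp; ▷ One round.
(2) &emsp; **for** $j=0,1,2,\dots$ &emsp; ▷ Visit level $j$.
(3) &emsp;&emsp; **if** $S_j$ has no variables **then stop**
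(4) &emsp;&emsp; $M\leftarrow$ the untouched variables of $S_j$ that were marked at the previous visit of level $j$
(5) &emsp;&emsp; extend $M$ to a maximal independent set of light variables, and mark $M$
(6) &emsp;&emsp; **foreach** $x_a\in M$
(7) &emsp;&emsp;&emsp; **if** $z_a=v_a$ **then** choose the substitution $x_a:=v_a$
(8) &emsp;&emsp;&emsp; **else if** some arc constraints with tail $x_a$ are tight at $z$
(9) &emsp;&emsp;&emsp;&emsp; attach $x_a$ by the first of them in the order at $v$
(10) &emsp;&emsp;&emsp; **else** declare $x_a$ a root
(11) &emsp;&emsp; **if** a root was declared
(12) &emsp;&emsp;&emsp; eliminate one such root in $S_j$, update $z$, and start the next round
(13) &emsp;&emsp; form $S_{j+1}$ by the chosen substitutions

The *status* of a variable at a visit is the formula of its substitution, or "root", or "free" if it is unmarked or absent. Before the first visit, all variables are free.

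At each visit, every arc is either *born* or *old*. At the first visit of a level, all its arcs are born. At level 0 they are old ever after. Now let $s<t$ be the rounds of two consecutive visits of level $j+1$. A pair $(a,b)$ is *disturbed* if at least one of the following holds.

**(i)** An arc $(a,b)$ of level $j$ is born or dies in one of the rounds $s+1,\dots,t$.

**(ii)** In a round strictly between $s$ and $t$, the pair is an arc of level $j$ and one of its ends is eliminated as a root of level $j$.

**(iii)** The pair is an arc of level $j$ in both rounds $s$ and $t$, and one of its ends has different statuses at level $j$ in these two rounds.

An arc of level $j+1$ is *old* in round $t$ if an arc with the same tail and head existed in round $s$, and neither of the two has a disturbed part. Otherwise it is *born*. An arc of round $s$ that has no old successor *dies* in round $t$. The *life* of an arc consists of the visits from its birth until just before its death.

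A variable is *born* at a visit if it is present and was not present at the previous visit of that level, if any. It is *touched* if it is born, or if an arc incident to it is born or dies.

**Proposition 4.4** *Let $s<t$ be the rounds of consecutive visits of level $j$, and let $\alpha$ be an arc of that level that is old in round $t$.*

1. *The arc $\alpha$ has the same parts, constraints, coefficients, and weight in both rounds.*
2. *No round strictly between $s$ and $t$ makes a tight constraint of $\alpha$ slack.*

**Proof.** We use induction on $j$. Level 0 is visited in every round and never changes, so let $j\ge1$.

1. By (i), an undisturbed part is present throughout and is old at every visit of level $j-1$ in rounds $s+1,\dots,t$. So it is unchanged by induction. By (iii), its ends undergo the same substitutions in rounds $s$ and $t$. It is therefore a part of $\alpha$ in both rounds and contributes the same constraints and weight.

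2. A round strictly between $s$ and $t$ ends at a level below $j$. If it ends at level $j-1$, then by (ii) its root is incident to no part of $\alpha$, and Proposition 2.3 applies. Otherwise it lies strictly between two consecutive visits of level $j-1$, and the induction hypothesis applies to each part. □

By item 1, the variables retained in line 4 are still light and pairwise nonadjacent. So line 5 can be carried out. The next proposition shows that the algorithm is correct.

**Proposition 4.5** *At a visit of level $j$, let $y^j$ be the image under $\varphi_j$ of the point that gives each variable $x_a$ of $S_j$ the value $v_a$.*

1. *The point $y^j$ satisfies every constraint that is tight at $z$, and $y^j\le v$.*
2. *A variable declared a root in line 10 is a root of $S_j$.*
3. *If the algorithm stops, then $z=v$.*

**Proof.** Item 1 holds for $y^0=v$. Assume it for $j$. If a bound $x_a\ge\beta$ of $S_j$ is tight at $z$, then $v_a\ge\beta=z_a$, so $z_a=v_a$. Hence a variable that reaches line 8 has no tight bound of this kind. This proves item 2 at level $j$.

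In passing from $y^j$ to $y^{j+1}$, the only variables of $S_j$ that change are the attached ones. An attached variable $x_a$ receives the largest of the values $\lambda v_b+\beta$ over the tight arc constraints with tail $x_a$. By item 1, this is at most $v_a$. The neighbors of $x_a$ are unmarked and keep their values, so all tight lower bounds of $x_a$ still hold. Every other tight constraint containing $x_a$ bounds it from above, and still holds as well. Since $\varphi_j$ preserves order, $y^{j+1}\le y^j$. This proves item 1.

If $S_j$ has no variables, the image of $\varphi_j$ is the single point $z$. Then $z=y^j\le v$, which proves item 3. □

**Proposition 4.6** *If $S_j$ has a variable, then $j\le2(D+1)\ln n$.*

**Proof.** Let $n_j$ be the number of variables of $S_j$, and let $W_j$ be the total weight of its arcs. There are at most $2dn_j$ arcs. Put $q=1-\frac1{2(D+1)}$. We show by induction that
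$$n_j\le nq^j,\qquad W_j\le8dnq^j.$$
Both bounds hold for $j=0$. At most $2W_j/D\le nq^j/2$ variables fail to be light. Line 5 marks at least a fraction $1/(D+1)$ of the light ones. Therefore
$$n_{j+1}\le n_j-\frac{n_j-nq^j/2}{D+1}\le nq^{j+1},$$
$$W_{j+1}\le2dn_{j+1}+\tfrac12W_j\le(2+4/q)\,dnq^{j+1}\le8dnq^{j+1}.$$
If $n_j\ge1$, then $nq^j\ge1$, and the claim follows. □

### 4.3 Counting the Rounds

Consider an initial portion of the run that ends just before an elimination, or at termination. For level $j$ we count the following events in this portion.

| Symbol | Events at level $j$ |
|---|---|
| $N_j$ | births of arcs |
| $U_j$ | births of variables |
| $T_j$ | additions of a variable to $M$ in line 5 |
| $C_j$ | changes of status from one visit to the next |
| $R_j$ | root eliminations |
| $L_j(K)$ | changes of leader from one visit to the next, within the lives of arcs of weight at most $K$ |

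An arc at a high level may contain many constraints. The next proposition uses the fact that all pivots descend to show that its leader nevertheless changes rarely on average.

**Proposition 4.7** $\displaystyle L_j(D)\le m+\sum_{i=1}^j2^{\,j-i+1}DN_i$.

**Proof.** During the life of an arc $(a,b)$, its constraints are fixed and $z_b$ does not increase. The values of $z_b$ at which a given constraint is the leader form an interval. So a leader that has been replaced never returns, and the number of changes is one less than the number of distinct leaders. In particular $L_0(K)\le m$ for every $K$.

Let $\alpha$ be an arc of level $j+1$ of weight at most $K$. The substitutions at the ends of its parts are strictly increasing affine maps that hold at $z$. They preserve the order at $z$ within each part. So the leader of $\alpha$ is the leader of one of its parts.

It follows that the number of distinct leaders of $\alpha$ is at most the number of its parts, plus the number of leader changes of these parts during the life of $\alpha$. There are at most $2K$ parts, each of weight at most $2K$. Each leader change of a part is charged to at most one life. Hence
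$$L_{j+1}(K)\le L_j(2K)+2KN_{j+1}.$$
Iterating this inequality proves the claim. □

**Proposition 4.8** *For every $j\ge0$:*

1. $T_j\le(D+1)(U_j+4N_j)$;
2. $C_j\le(D+3)T_j+L_j(D)$;
3. $R_j\le C_0+\dots+C_j$;
4. $U_{j+1}\le U_j+T_j$;
5. $N_{j+1}\le4N_j+2D(R_j+C_j)$.

**Proof.** Each addition of a variable to $M$ in line 5 starts a *tenure*, which lasts as long as line 4 retains that variable.

1. There are at most $N_j$ deaths of arcs, so variables are touched at most $U_j+4N_j$ times. Suppose that an untouched variable starts a tenure. At the previous visit it was light and unmarked, so by maximality it had a marked neighbor. The two are still adjacent. Hence the neighbor was not retained, and it has just been touched. The neighbor was light, so it accounts for at most $D$ such variables.

2. Fix a tenure of $x_a$. The arcs at $x_a$ do not change during it, so neither does the order at $v$ of the constraints with tail $x_a$.

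   We claim that an attachment of $x_a$ is still tight at the next visit of the tenure. Suppose that it is chosen in round $s$. If round $s$ ends above level $j$, its pivots lie in a face on which the attachment is tight. If it ends at level $j$, the root is another marked variable. That root is not adjacent to $x_a$, so Proposition 2.3 keeps the attachment tight. The remaining rounds before the next visit are covered by Proposition 4.4. Consequently, once $x_a$ is attached, it is not declared a root again during the tenure, and each new attachment comes strictly earlier in the order at $v$.

   Next, every attachment is the leader of its arc $(a,b)$. Indeed, the leader is then tight too, and it has the smallest slope among the tight constraints of the arc. Since $v_b\le z_b$, it comes first among them in the order at $v$ as well.

   Let $\ell$ be the number of leader changes in the arcs with tail $x_a$ during the tenure. There are at most $D$ such arcs, each of weight at most $D$. So the tenure has at most $D+\ell$ different attachments. They may be preceded by the status "root" and followed by the status $x_a:=v_a$, which then persists. Including its start and end, the tenure accounts for at most $D+3+\ell$ changes. Summing over all tenures gives the bound.

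3. Suppose that a round eliminates a root of level $j$. If the next round changes no status below level $j$, it builds the same system $S_j$. The eliminated variable now has a tight lower bound in $S_j$. By Proposition 4.5 it is not declared a root, so its status changes. Thus every elimination at level $j$ is followed, in the next round, by a change of status at some level $i\le j$.

4. A variable born at level $j+1$ has been born at level $j$, or has ended a tenure there, since the previous visit of level $j+1$ (or since the start of the run).

5. At the first visit of level $j+1$, charge each arc to the birth of one of its parts. At a later visit, an arc is born only if it, or its predecessor with the same tail and head, has a disturbed part. This includes arcs with no predecessor, since an undisturbed part would supply one. So each disturbed pair accounts for at most two births.

   Over the whole run, (i) and the first visit contribute at most $2N_j$ pairs. A root is light, so (ii) contributes at most $DR_j$. In (iii), the end whose status differs is marked, and hence light, in at least one of the two rounds. So (iii) contributes at most $DC_j$. □

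We can now prove the main result.

**Theorem 4.9** *Let $S$ be a grounded monotonic system with arbitrary positive factors. Suppose that every minor of its graph with $k$ nodes has at most $dk$ edges. From any vertex, Algorithm 2 reaches the least element in at most*
$$m^2\,n^{O(d\log(d+1))}$$
*descending pivots. For planar graphs, and for graphs excluding any fixed minor, the algorithm runs in strongly polynomial time.*

**Proof.** Put $B=40D^3$ and $X_j=mB^j$. We show by induction that $N_j+U_j\le2X_j$. This holds for $j=0$, since $N_0\le m$ and $U_0=n\le m$.

Assume the bound up to level $j$. Since $D\ge32$, Propositions 4.7 and 4.8 give in turn
$$T_j\le10DX_j,\qquad L_j(D)\le9DX_j,\qquad C_j\le12D^2X_j,\qquad R_j\le24D^2X_j.$$
Therefore
$$N_{j+1}+U_{j+1}\le(8+72D^3+2+10D)X_j\le2X_{j+1}.$$

By Proposition 4.6, eliminations occur only at levels $j\le J=2(D+1)\ln n$. Their total number is at most
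$$48D^2mB^J=m\,n^{O(d\log(d+1))}.$$
This holds for every initial portion of the run, so the algorithm terminates. By Proposition 4.5 it terminates at $v$. Each elimination takes at most $mn$ pivots.

A round uses polynomially many arithmetic operations and comparisons. Every point visited is a vertex of $P(S)$. Every coefficient in a system $S_j$ is obtained from $O(n)$ input constraints and coordinates of $v$, by composing affine maps and their inverses along a forest of attachments. So for rational input all numbers have polynomial size. As noted in Section 2, the point $v$ can be precomputed in strongly polynomial time. □

## 5 Applications

### 5.1 Degenerate Programs

The simplex method is usually described in terms of bases. Here a *basis* is a set of $n$ independent constraints, and it is *feasible* if making them tight gives a feasible point. At a degenerate vertex, a basis exchange need not move the point. Our bound also holds when these exchanges are counted.

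**Corollary 5.1** *Let $S$ be as in Theorem 4.9, and let $p$ be a positive vector. From every feasible basis of $\min(p^Tx\mid S)$, some run of the simplex method reaches an optimal basis in at most $m^2n^{O(d\log(d+1))}$ basis exchanges.*

**Proof.** Relax the constraints outside the given basis by small generic amounts. The new polyhedron is simple and has the same recession cone. So the new system is grounded, its graph is unchanged, and the given basis is still feasible.

Theorem 4.9 gives a sequence of basis exchanges, each of which releases a constraint with a negative multiplier. At the last basis all multipliers are nonnegative. Multipliers do not depend on the right-hand sides. If the relaxation is small enough, every basis in the sequence is feasible for $S$ too. □

Replacing $x$ by $-x$ gives the same results for maximizing a positive objective over a monotonic system that has a greatest element.

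### 5.2 One-Player Discounted Payoff Games

Let an action $e$ lead from state $a$ to state $b$, with reward $\beta_e$ and discounting factor $\lambda_e\in(0,1)$. Assume that every state has an action. The values of the game form the least element of the full MD2-system with constraints $x_a\ge\lambda_ex_b+\beta_e$. The dual program is
$$\max\Big(\sum_e\beta_ef_e\ \Big|\ f\ge0,\ \ \sum_{e\text{ leaving }a}f_e-\sum_{e\text{ entering }a}\lambda_ef_e=1\ \text{ for all }a\Big). \tag{2}$$
Post and Ye [16] bound the primal simplex method on (2). The dual simplex method on (2) is the simplex method on the MD2-system, so Corollary 5.1 gives a counterpart of their result.

**Corollary 5.2** *Suppose that the transition graph excludes a fixed minor. From every dual feasible basis of (2), some run of the dual simplex method terminates within $m^2n^{O(1)}$ basis exchanges, for arbitrary rewards and discounting factors.* □

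## 6 Conclusions

On graphs with an excluded minor, the least element of a grounded monotonic system can be reached from any vertex by a strongly polynomial number of descending pivots. The factors may be different and arbitrarily close to 1. On arbitrary graphs we obtained a polynomial bound only under restrictions on the factors, such as polynomially bounded denominators.

Three questions remain open.

1. Does the main result hold on all graphs? Our proof needs many variables of low degree at every level, and contraction can make a general sparse graph dense.
2. Does it hold for objectives with coefficients of both signs? Improving pivots may then move a variable in both directions, and the proof of Proposition 4.7 fails.
3. Is there a rule with a small exponent that does not consult the optimum? We made no attempt to optimize the constants, and for planar graphs our proof gives an exponent of about 3400.
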